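\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{{\mathbf{Pr}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\Pcal}{\mathcal{P}}

\begin{document}

\title{On the Limits of the Exponential Probability Bounds with Unit Linear Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nikulin bounded the probability that the mean of $n$ Bernoulli variables deviates from $p$ by more than $\varepsilon$ by $\alpha\exp\{-\beta n\varepsilon^2\}$ with $\alpha=1$ and $\beta=2/(1+\varepsilon^2)$, provided that $np$ and $n\varepsilon$ are integers. We determine how far this result can be taken. Consider the total variation error of the empirical distribution on $d$ outcomes, where all $np_i$ and $n\varepsilon$ are positive integers. Then: 1) for $d\le3$ the value $\alpha=1$ is compatible with the exact large deviation exponent, which is the best possible for every $p$ and $\varepsilon$; 2) for $d\ge4$ the value $\alpha=1$ is impossible, whatever $p$ and $\beta>0$ may be; 3) for every $d$ the probability is less than $\Pb(\chi^2_{d-1}>4n\varepsilon^2)$, and neither the number of degrees of freedom nor the constant $4$ can be improved. The last bound extends to arbitrary $p$ with a shift of the level and an explicit factor of at most two.
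\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,X_2,\ldots$ be independent observations with values in $\{1,\ldots,d\}$, $d\ge2$, where the outcome $i$ has probability $p_i>0$. Denote by $N_i$ the count of this outcome among the first $n$ observations, and put
$$\Delta:=\frac12\sum_{i=1}^d\Big|\frac{N_i}{n}-p_i\Big|=\max_{A}\sum_{i\in A}\Big(\frac{N_i}{n}-p_i\Big).$$
For $d\le3$ this is simply $\max_i|N_i/n-p_i|$. We study bounds of the form
\begin{equation}\label{eq:form}
\Pb(\Delta>\varepsilon)\le\alpha\exp\{-\beta n\varepsilon^2\}
\end{equation}
with a linear coefficient $\alpha$ and an exponential coefficient $\beta$.

For $d=2$, Hoeffding \cite{Hoe} obtained $\alpha=\beta=2$. Nikulin \cite{Nik} considered the \emph{discrete case}
\begin{equation}\label{eq:disc}
p_i=\frac{m_i}{n},\qquad\varepsilon=\frac kn,\qquad m_1,\ldots,m_d,k\ \mbox{ positive integers},
\end{equation}
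again with $d=2$. He proved (\ref{eq:form}) with $\alpha=1$, $\beta=2/(1+\varepsilon^2)$, and with $\alpha=1$, $\beta=2$ in Bernoulli's original scheme, where $k$ divides each $m_i$. He also suggested an extension to empirical distributions.

More is now known for two outcomes. Put
$$K(y,x):=y\log\frac yx+(1-y)\log\frac{1-y}{1-x}.$$
Zubkov and Serov \cite{ZS}, completing work of Alfers and Dinges \cite{AD}, proved that a binomial variable $S$ with parameters $n$ and $0<x<1$ satisfies
\begin{equation}\label{eq:zs}
\Pb(S>\ell)\le1-\Phi\big(\sqrt{2nK(\ell/n,x)}\big)\quad\mbox{for integers }nx\le\ell<n,
\end{equation}
where $\Phi$ is the standard normal distribution function. For $d=2$, the bounds of our Theorems~\ref{th:three} and~\ref{th:chi} follow from (\ref{eq:zs}). Their new content is the case $d\ge3$.

For several outcomes the standard result is due to Bretagnolle and Huber \cite{BH} and Weissman et al.\ \cite{W}:
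\begin{equation}\label{eq:weiss}
\Pb(\Delta>\varepsilon)\le(2^d-2)\exp\{-2n\varepsilon^2\}.
\end{equation}
It gives $\alpha=6$ for $d=3$. Other estimates follow from McDiarmid's inequality \cite{BK} and from bounds for the relative entropy \cite{Mar,Agr,GR}; none of them gives $\alpha=1$, $\beta=2$. Qian et al.\ \cite{Q} showed that this pair is impossible when $d$ is large.

Section~\ref{sec:lemma} contains the main lemma. As in \cite{Nik}, we use Bernoulli's idea of comparing neighboring groups of probabilities. Here the groups are the faces of concentric polytopes.

In Section~\ref{sec:three} we show that, under (\ref{eq:disc}), the value $\alpha=1$ is possible exactly when $d\le3$. For these $d$ we find the best exponent for every $p$ and $\varepsilon$. Uniformly in $p$, the coefficient $2/(1+\varepsilon^2)$ can be raised to a function $\beta^*(\varepsilon)=2+\frac49\varepsilon^2+O(\varepsilon^4)$, and no further.

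Section~\ref{sec:general} explains the role of the number three. Write $Q_\nu(x):=\Pb(\chi^2_\nu>x)$ for real $\nu>0$. Under (\ref{eq:disc}) we prove that
$$\Pb(\Delta>\varepsilon)<Q_{d-1}(4n\varepsilon^2)$$
for all $d$ and $n$, and that both parameters are optimal. Since $Q_2(x)=e^{-x/2}$, the bound $\exp\{-2n\varepsilon^2\}$ is the member of this family which belongs to three outcomes.

Section~\ref{sec:cont} treats arbitrary $p$.

\section{Main lemma and definitions}\label{sec:lemma}

Condition (\ref{eq:disc}) is assumed until Section~\ref{sec:cont}. Put
$$Y_i:=N_i-m_i,\qquad T:=n\Delta=\sum_i(Y_i)_+,\qquad\Pcal^0:=\Pb(T=0).$$
For integers $m\ge1$ and $u\ge0$ define
$$\lambda^+_m(u):=\frac{m}{m+u+1},\qquad\lambda^-_m(u):=1-\frac um,\qquad g^\pm_m(u):=\prod_{v=0}^{u-1}\lambda_m^\pm(v).$$
Thus $g_m^\pm(u)=m^{\pm u}m!/(m\pm u)!$, except that $g^-_m(u)=0$ for $u>m$. All these numbers lie in $[0,1]$. By the multinomial formula, for an integer vector $y$ with zero sum,
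\begin{equation}\label{eq:point}
\Pb(Y=y)=\Pcal^0\prod_{y_i>0}g^+_{m_i}(y_i)\prod_{y_i<0}g^-_{m_i}(-y_i).
\end{equation}

A zero coordinate will be shared equally between the two signs. Let $h(u)$ be $0$, $\frac12$, $1$ for $u<0$, $u=0$, $u>0$, respectively, and let $f^\pm_m:=h\,g^\pm_m$. For a nonempty set $A$ of outcomes put $m(A):=\sum_{i\in A}m_i$ and
$$F_A^\pm(j):=\sum_{|u|=j}\ \prod_{i\in A}f^\pm_{m_i}(u_i),\qquad H^\pm_A(j):=\frac{F^\pm_A(j)}{g^\pm_{m(A)}(j)}.$$
The sum is over the nonnegative integer vectors $(u_i)_{i\in A}$ with total $j$. We define $H^-_A(j)$ only for $0\le j\le m(A)$. Both sequences $H^\pm_A$ are positive.

\begin{lemma}\label{lm:main}
Let $a=|A|$ and $j\ge1$. Suppose that either $H=H_A^+$, or $H=H_A^-$ and $j<m(A)$. Then
\begin{equation}\label{eq:threeterm}
(j+1)H(j+1)-(j-1)H(j-1)\le2aH(j),
\end{equation}
and the number $s:=\log(H(j+1)/H(j))$ satisfies
\begin{equation}\label{eq:hyp}
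j\sinh s+\cosh s\le a.
\end{equation}
\end{lemma}
\textit{Proof:}
We omit the sign and the index $A$, and write $M=m(A)$. Let $\Pb_j$ and $\E_j$ refer to the distribution on $\{|u|=j\}$ with weights $\prod_if_{m_i}(u_i)/F(j)$. Put
$$\kappa(u):=(u-1)_++2,\qquad B:=\E_j\sum_i(u_i-1)_+ .$$
Then $\E_j\sum_i\kappa(u_i)=B+2a$. For all $u\ge0$ we have
\begin{equation}\label{eq:shift}
uf_m(u+1)=u\lambda_m(u)f_m(u),\qquad(u+1)f_m(u+1)=\kappa(u)\lambda_m(u)f_m(u).
\end{equation}
Inequality (\ref{eq:threeterm}) follows from the two estimates
\begin{align}
BH(j)&\le(j-1)H(j-1),\label{eq:back}\\
(j+1)H(j+1)&\le(B+2a)H(j).\label{eq:forw}
\end{align}

\textit{Step 1: estimate (\ref{eq:back}).} Lowering the coordinate $u_i$ by one and using the first identity in (\ref{eq:shift}), we get
$$BF(j)=F(j-1)\,\E_{j-1}\sum_iu_i\lambda_{m_i}(u_i).$$
Since $g_M(j)=\lambda_M(j-1)g_M(j-1)$, it is enough to show that
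$$\sum_iu_i\lambda_{m_i}(u_i)\le t\lambda_M(t)\qquad\mbox{whenever }|u|=t.$$
For the minus sign this is the Cauchy--Schwarz inequality $\sum u_i^2/m_i\ge t^2/M$. For the plus sign, the monotonicity of $x/(x+1)$ and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_i\frac{u_im_i}{m_i+u_i+1}&\le\frac{M+t}{M+t+1}\sum_i\Big(u_i-\frac{u_i^2}{m_i+u_i}\Big)\\
&\le\frac{M+t}{M+t+1}\Big(t-\frac{t^2}{M+t}\Big)=\frac{tM}{M+t+1}.
\end{align*}

\textit{Step 2: estimate (\ref{eq:forw}), plus sign.} By the second identity in (\ref{eq:shift}) and the Cauchy--Schwarz inequality,
$$(B+2a)F(j)=F(j+1)\,\E_{j+1}\sum_i\Big(u_i+\frac{u_i^2}{m_i}\Big)\ge\frac{(j+1)F(j+1)}{\lambda_M(j)}.$$
Division by $g_M(j)$ gives (\ref{eq:forw}).

\textit{Step 3: estimate (\ref{eq:forw}), minus sign.} Here we use twice Chebyshev's inequality, which says that similarly ordered functions have nonnegative covariance. Put
$$t_i:=\frac{\E_ju_i}{m_i},\qquad\kappa_i:=\E_j\kappa(u_i),\qquad z_i(j):=\Pb_j(u_i=0).$$
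Since $\kappa$ is nondecreasing, the second identity in (\ref{eq:shift}) gives
\begin{equation}\label{eq:cheb}
\frac{(j+1)F(j+1)}{F(j)}=\sum_i\E_j\Big[\kappa(u_i)\Big(1-\frac{u_i}{m_i}\Big)\Big]\le\sum_i\kappa_i(1-t_i).
\end{equation}

We claim that the numbers $t_i$ and $\kappa_i/m_i$ are similarly ordered. Sum the identity
$$\frac um f_m(u)=(1+\mathbf 1_{\{u=0\}})f_m(u)-f_m(u+1)$$
in the coordinate $i$ against the weights of the other coordinates. This gives the first of the formulas
\begin{equation}\label{eq:ti}
t_i=1+z_i(j)-\big(1-z_i(j+1)\big)\frac{F(j+1)}{F(j)},\qquad\frac{\kappa_i}{m_i}=t_i+\frac{1+z_i(j)}{m_i}.
\end{equation}
The second holds because $\kappa(u)=u+1+\mathbf 1_{\{u=0\}}$.

Let $m_i\le m_l$. The exchange of the coordinates $i$ and $l$ maps $\{u_l=0\}$ bijectively onto $\{u_i=0\}$. It does not decrease the weight, because $f^-_m(0)=\frac12$ for all $m$ and $f^-_m(u)$ is nondecreasing in $m$. Hence $z_i(j)\ge z_l(j)$ and $z_i(j+1)\ge z_l(j+1)$. By (\ref{eq:ti}), $t_i\ge t_l$ and $\kappa_i/m_i\ge\kappa_l/m_l$, as claimed.

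Now apply Chebyshev's inequality with the weights $m_i/M$. Since $\sum m_it_i=j$, we obtain $\sum\kappa_it_i\ge(j/M)\sum\kappa_i$. The right side of (\ref{eq:cheb}) is therefore at most $(B+2a)\lambda_M(j)$, which is (\ref{eq:forw}).

\textit{Step 4: inequality (\ref{eq:hyp}).} Walkup's theorem \cite{Wal} states that the binomial convolution $\sum_v\binom rv x_vy_{r-v}$ preserves the class of nonnegative log-concave sequences without internal zeros. The sequences $m_i^r\,h(\pm(r-m_i))$, $r\ge0$, belong to this class. If $w_r$ is their binomial convolution over $i\in A$, then $H^\pm(j)$ is a constant multiple of $M^{\mp j}w_{M\pm j}$. Hence $H$ is log-concave, so that $H(j-1)/H(j)\le e^{-s}$. By (\ref{eq:threeterm}), $(j+1)e^s-(j-1)e^{-s}\le2a$, and this is (\ref{eq:hyp}).
$\blacksquare$

\medskip
For a nonempty proper set $A$ of outcomes we form the groups
$$Z_j(A):=\Pcal^0F^+_A(j)F^-_{A^c}(j),\qquad j\ge1.$$
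When $A$ is fixed we write $Z_j=Z_j(A)$, $m=m(A)$ and $\bar m=n-m$. Then $Z_j>0$ exactly for $j\le\bar m$. A vector $y\ne0$ with zero sum and $z$ zero coordinates is counted for $2^z$ sets $A$, each time with the factor $2^{-z}$. So (\ref{eq:point}) gives
\begin{equation}\label{eq:groups}
\Pb(T=j)=\sum_AZ_j(A),\qquad j\ge1.
\end{equation}

\begin{lemma}\label{lm:ratio}
Let $1\le j<\bar m$, and let $\sigma\ge0$ be defined by
\begin{equation}\label{eq:sigma}
j\sinh\sigma+\cosh\sigma=\frac d2.
\end{equation}
Then
$$\frac{Z_{j+1}}{Z_j}\le e^{2\sigma}\,\frac{m(\bar m-j)}{\bar m(m+j+1)}.$$
\end{lemma}
\textit{Proof:}
The function $\Psi(s)=j\sinh s+\cosh s$ is increasing on the real line and convex on $[0,\infty)$, with $\Psi(0)=1$. So $\Psi^{-1}$ is concave on $[1,\infty)$. By Lemma~\ref{lm:main}, the increment of $\log(H_A^+H^-_{A^c})$ from $j$ to $j+1$ is at most
$$\Psi^{-1}(|A|)+\Psi^{-1}(d-|A|)\le2\Psi^{-1}(d/2)=2\sigma.$$
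The remaining factor in $Z_{j+1}/Z_j$ is $\lambda^+_m(j)\lambda^-_{\bar m}(j)$.
$\blacksquare$

\medskip
We pass from ratios to tails by the usual likelihood ratio argument.

\begin{lemma}\label{lm:tail}
Let $(\rho_j)_{j\ge1}$ be a probability distribution with $\rho_j>0$ for $j\le\bar m$. If $Z_{j+1}/Z_j\le\rho_{j+1}/\rho_j$ for $1\le j<\bar m$, then
$$\sum_{j>k}Z_j\le\Big(\sum_{j>k}\rho_j\Big)\sum_{j\ge1}Z_j.$$
\end{lemma}
\textit{Proof:}
We have $Z_l\rho_i\le Z_i\rho_l$ for $i\le k<l$. Sum over these pairs and add $(\sum_{l>k}Z_l)(\sum_{l>k}\rho_l)$ to both sides.
$\blacksquare$

\section{Bernoulli problem with three outcomes}\label{sec:three}

Write $p(A)=\sum_{i\in A}p_i$ and
$$D(p,\varepsilon):=\min\big\{K(p(A)+\varepsilon,p(A)):\ 0<p(A)<1-\varepsilon\big\}.$$
Minima of this kind are studied in \cite{W,BHK}. If no set $A$ qualifies, then $\Pb(\Delta>\varepsilon)=0$, and we leave this case aside. By Pinsker's inequality, $D(p,\varepsilon)\ge2\varepsilon^2$.

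\begin{theorem}\label{th:three}
Suppose that $d\le3$ and (\ref{eq:disc}) holds. Then
$$\Pb(\Delta>\varepsilon)<\exp\{-nD(p,\varepsilon)\}\le\exp\{-2n\varepsilon^2\}.$$
\end{theorem}
\textit{Proof:}
Fix $A$ and put $I(x):=nK((m+x)/n,m/n)$ for $0\le x\le\bar m$. Then $I(0)=0$, and for $x<\bar m$
$$e^{I'(x)}-1=\frac{nx}{m(\bar m-x)},\qquad1-e^{-I'(x)}=\frac{nx}{\bar m(m+x)}.$$
Define a probability distribution by $\rho_j=e^{-I(j-1)}-e^{-I(j)}$ for $1\le j\le\bar m$ and $\rho_{\bar m+1}=e^{-I(\bar m)}$. Let $1\le j<\bar m$. By Jensen's inequality,
\begin{align*}
e^{I(j)}\rho_j=e^{I(j)-I(j-1)}-1&\le\int_{j-1}^j\frac{nx\,dx}{m(\bar m-x)}\le\frac{n(j-\frac12)}{m(\bar m-j)},\\
e^{I(j)}\rho_{j+1}=1-e^{I(j)-I(j+1)}&\ge\int_j^{j+1}\frac{nx\,dx}{\bar m(m+x)}\ge\frac{n(j+\frac12)}{\bar m(m+j+1)}.
\end{align*}
Therefore,
$$\frac{\rho_{j+1}}{\rho_j}\ge\frac{2j+1}{2j-1}\cdot\frac{m(\bar m-j)}{\bar m(m+j+1)}.$$
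We need the elementary inequality, used also in \cite{Nik},
\begin{equation}\label{eq:log}
\log\Big(1+\frac1x\Big)\ge\frac1{x+\frac12},\qquad x>0.
\end{equation}
Together with (\ref{eq:sigma}) and $d\le3$, it gives
$$2\sigma\le2\sinh\sigma\le\frac{d-2}j\le\frac1j\le\log\frac{2j+1}{2j-1}.$$
By Lemmas~\ref{lm:ratio} and~\ref{lm:tail}, for $k<\bar m$,
$$\sum_{j>k}Z_j\le e^{-I(k)}\sum_{j\ge1}Z_j\le e^{-nD(p,\varepsilon)}\sum_{j\ge1}Z_j.$$
For $k\ge\bar m$ the left side is zero. Summing over $A$ and using (\ref{eq:groups}), we obtain $\Pb(T>k)\le(1-\Pcal^0)e^{-nD(p,\varepsilon)}$.
$\blacksquare$

\begin{remark}
For convex sets of distributions, Sanov's upper bound holds with the factor one \cite{Csi}. For $d=3$ the event $\{\Delta>\varepsilon\}$ is the exterior of a hexagon, that is, a union of six half-planes. Theorem~\ref{th:three} shows that under (\ref{eq:disc}) the factor is still one.
\end{remark}

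\subsection{Optimal value of the exponential coefficient}

\begin{proposition}\label{pr:rate}
Let $d\ge2$, fix rational $p$ and $\varepsilon$, and let $n\to\infty$ through the values for which (\ref{eq:disc}) holds. Then
$$\liminf\frac1n\log\Pb(\Delta>\varepsilon)\ge-D(p,\varepsilon).$$
Hence the exponent $D(p,\varepsilon)$ in Theorem~\ref{th:three} cannot be increased for any $p$ and $\varepsilon$, even at the price of a larger linear coefficient.
\end{proposition}
\textit{Proof:}
This is the standard lower bound of the method of types. Let $A$ attain the minimum, and let $\ell=m(A)+k+1\le n$. The binomial law with parameters $n$ and $\ell/n$ has its mode at $\ell$, so it gives this point a mass of at least $1/(n+1)$. Changing the parameter to $p(A)$, we find
$$\Pb(\Delta>\varepsilon)\ge\Pb\Big(\sum_{i\in A}N_i=\ell\Big)\ge\frac{\exp\{-nK(p(A)+\varepsilon+\frac1n,\,p(A))\}}{n+1}.\qquad\blacksquare$$

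\begin{corollary}\label{cor:beta}
Let $d=2$ or $d=3$, and let $0<\varepsilon<1$ be rational. The largest $\beta$ for which (\ref{eq:form}) holds with $\alpha=1$, for all $n$ and $p$ satisfying (\ref{eq:disc}), is
$$\beta^*(\varepsilon)=\varepsilon^{-2}\inf_{0<x<1-\varepsilon}K(x+\varepsilon,x).$$
\end{corollary}
\textit{Proof:}
Theorem~\ref{th:three} shows that $\beta^*(\varepsilon)$ is admissible. Every rational $x\in(0,1-\varepsilon)$ occurs as $p_1$, so Proposition~\ref{pr:rate} excludes any larger value.
$\blacksquare$

\medskip
The infimum above is the sharp form of Pinsker's inequality. Its known expansion \cite{FHT} gives $\beta^*(\varepsilon)=2+\frac49\varepsilon^2+O(\varepsilon^4)$.

\subsection{Four or more outcomes}

\begin{proposition}\label{pr:small}
Let $d\ge2$, and fix a rational $p$ and real numbers $\beta>0$ and $0<\nu<d-1$. There is $c>0$ such that
$$\Pb(\Delta>\varepsilon)>Q_\nu(2\beta n\varepsilon^2)$$
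whenever (\ref{eq:disc}) holds and $n\varepsilon^2\le c$.
\end{proposition}
\textit{Proof:}
By (\ref{eq:point}), every value of $Y$ has probability at most $\Pcal^0$. The event $\{T\le k\}$ contains at most $(2k+1)^{d-1}$ values. The remainder in Stirling's formula for $\log m!$ is positive and decreasing, so
\begin{equation}\label{eq:stir}
\Pcal^0\le(2\pi n)^{-(d-1)/2}(p_1\cdots p_d)^{-1/2}.
\end{equation}
Since $2k+1\le3n\varepsilon$, we obtain
\begin{equation}\label{eq:ball}
\Pb(\Delta\le\varepsilon)\le C(p)\,(n\varepsilon^2)^{(d-1)/2}.
\end{equation}
On the other hand, $1-Q_\nu(x)\ge c_\nu x^{\nu/2}$ for $0\le x\le1$, with some $c_\nu>0$. As $\nu<d-1$, the claim follows.
$\blacksquare$

\begin{corollary}\label{cor:four}
Fix a rational $p$. There is a $\beta>0$ for which (\ref{eq:form}) holds with $\alpha=1$, for all $n$ and $\varepsilon$ satisfying (\ref{eq:disc}), if and only if $d\le3$. A coefficient $\alpha<1$ is impossible for every $d\ge2$.
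\end{corollary}
\textit{Proof:}
Use Theorem~\ref{th:three} for $d\le3$. For $d\ge4$, use Proposition~\ref{pr:small} with $\nu=2$, $k=1$ and large $n$. For the last statement, note that $\Pb(\Delta>1/n)\to1$ by (\ref{eq:ball}).
$\blacksquare$

\begin{remark}
Here is an explicit example, which lies within Bernoulli's original scheme. Take four equally likely outcomes, $n=40$ and $\varepsilon=1/40$. By (\ref{eq:point}) and (\ref{eq:stir}), $\Pb(T\le1)=(1+12\cdot\frac{10}{11})\Pcal^0<0.048$. Hence
$$\Pb(\Delta>\varepsilon)>0.952>\exp\Big\{-\frac{2n\varepsilon^2}{1+\varepsilon^2}\Big\}=0.9512\ldots$$
\end{remark}

\begin{remark}
Corollary~\ref{cor:four} holds also for the uniform distance between the empirical and the true distribution functions, which is the metric proposed in \cite{Nik}. Indeed, this distance does not exceed $\Delta$. If it is at most $k/n$, then the partial sums of $Y$ lie in $[-k,k]$, which again leaves at most $(2k+1)^{d-1}$ values.
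\end{remark}

\section{General discrete case}\label{sec:general}

Proposition~\ref{pr:small} excludes every chi-square tail with fewer than $d-1$ degrees of freedom. The next theorem shows that this limit is attained.

\begin{theorem}\label{th:chi}
Suppose that $d\ge2$ and (\ref{eq:disc}) holds. Then
\begin{equation}\label{eq:chi}
\Pb(\Delta>\varepsilon)<Q_{d-1}(4n\varepsilon^2).
\end{equation}
\end{theorem}
\textit{Proof:}
Put $q=d-2$. The variable $\xi=\frac12\sqrt{n\chi^2_{d-1}}$ has a density proportional to $x^qe^{-2x^2/n}$ on $x>0$. Let $\rho_j=\Pb(j-1<\xi\le j)$, so that $\sum_{j>k}\rho_j=Q_{d-1}(4n\varepsilon^2)$.

Fix $A$ and $1\le j<\bar m$, and define $\sigma$ by (\ref{eq:sigma}). Note that $3\le m+j+1\le n$. We shall prove that
\begin{equation}\label{eq:chain}
\log\frac{Z_{j+1}}{Z_j}\le2\sigma-\frac{4j+1}n\le\log\frac{\rho_{j+1}}{\rho_j}.
\end{equation}
The first inequality follows from Lemma~\ref{lm:ratio}, because
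$$\log\frac{\bar m(m+j+1)}{m(\bar m-j)}=\int_0^j\Big(\frac1{m+x}+\frac1{\bar m-x}\Big)dx+\int_j^{j+1}\frac{dx}{m+x}\ge\frac{4j}n+\frac1n.$$

For the second inequality, let $V$ have the law of $\xi$ conditioned on $(j-1,j]$. Then
$$\frac{\rho_{j+1}}{\rho_j}=\E\exp\Big\{q\log\Big(1+\frac1V\Big)-\frac{4V+2}n\Big\}.$$
By (\ref{eq:log}) and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\frac{\rho_{j+1}}{\rho_j}\ge\frac qv-\frac{4v}n,\qquad v:=\E V+\frac12.
\end{equation}
It remains to bound $v$ from above. Put $c=q/j$. The density of $j-V$ on $[0,1)$ is proportional to $(1-t/j)^qe^{-2(j-t)^2/n}$. Its ratio to $(1-t)^c$ is increasing, since the logarithmic derivative of this ratio is
$$\frac c{1-t}-\frac c{1-t/j}+\frac{4(j-t)}n>0.$$
So $\E(j-V)$ is at least the mean of the density $(c+1)(1-t)^c$, which is $1/(c+2)$.

Put $\tau=\tanh(\sigma/2)$. Then $\cosh\sigma-1=\tau\sinh\sigma$ and $\sinh\sigma=2\tau/(1-\tau^2)$. Thus (\ref{eq:sigma}) gives
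$$q=2(j+\tau)\sinh\sigma,\qquad c\le2(1+\tau)\sinh\sigma=\frac{4\tau}{1-\tau}.$$
Consequently,
$$v\le j+\frac12-\frac1{c+2}\le j+\frac\tau{1+\tau}.$$
In particular $v\le j+\tau$. Using $\sigma\ge2\tau$ and $n\ge3$, we obtain
\begin{equation}\label{eq:first}
\frac qv\ge2\sinh\sigma\ge2\sigma+\frac{\sigma^3}3\ge2\sigma+\frac{8\tau^3}n.
\end{equation}
By the inequality of the means, $8\tau^3+\frac12+\frac12\ge3\tau$. Hence
\begin{equation}\label{eq:second}
4v\le4j+1+\frac{3\tau-1}{1+\tau}\le4j+1+8\tau^3.
\end{equation}
Substituting (\ref{eq:first}) and (\ref{eq:second}) into (\ref{eq:jensen}) completes the proof of (\ref{eq:chain}).

Now apply Lemma~\ref{lm:tail} and sum over $A$. By (\ref{eq:groups}),
$$\Pb(T>k)\le(1-\Pcal^0)\,Q_{d-1}(4n\varepsilon^2).\qquad\blacksquare$$

\begin{corollary}\label{cor:region}
Let $d\ge2$ and $\nu,\beta>0$. The bound
$$\Pb(\Delta>\varepsilon)\le Q_\nu(2\beta n\varepsilon^2)$$
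holds for all $n$, $p$ and $\varepsilon$ satisfying (\ref{eq:disc}) if and only if $\nu\ge d-1$ and $\beta\le2$.
\end{corollary}
\textit{Proof:}
Sufficiency follows from Theorem~\ref{th:chi}, since $Q_\nu(x)$ increases in $\nu$ and decreases in $x$. Proposition~\ref{pr:small} shows that $\nu\ge d-1$ is necessary. If $\beta>2$, take a rational $p$ with $p_1=\frac12$, and a rational $\varepsilon$ so small that $K(\frac12+\varepsilon,\frac12)<\beta\varepsilon^2$. Since $\log Q_\nu(x)\sim-x/2$ as $x\to\infty$, the bound contradicts Proposition~\ref{pr:rate}.
$\blacksquare$

\subsection{Relations between bounds}

McDiarmid's inequality, used as in \cite{BK} with $2\E\Delta\le\sqrt{(d-1)/n}$, gives
\begin{equation}\label{eq:mcd}
\Pb(\Delta>\varepsilon)\le\exp\Big\{-\frac12\big(2\varepsilon\sqrt n-\sqrt{d-1}\big)_+^2\Big\}.
\end{equation}
Table~\ref{tb:one} compares (\ref{eq:chi}) with (\ref{eq:weiss}) and (\ref{eq:mcd}). For a fixed $\varepsilon$, its entries are proportional to the required sample size, up to rounding.

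\begin{table}[h]
\caption{The value of $4n\varepsilon^2$ at which each bound equals $0.05$.}\label{tb:one}
\begin{center}\small
\begin{tabular}{lrrrrrr}
\hline\noalign{\smallskip}
$d$&2&3&4&6&10&20\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Bound (\ref{eq:chi})&3.84&5.99&7.81&11.07&16.92&30.14\\
Bound (\ref{eq:weiss})&7.38&9.57&11.27&14.25&19.85&33.72\\
Bound (\ref{eq:mcd})&11.89&14.91&17.47&21.94&29.68&46.33\\
\hline
\end{tabular}
\end{center}
\end{table}

For $d=3$, bound (\ref{eq:chi}) is six times smaller than (\ref{eq:weiss}) at every level. For $d\ge4$ it is optimal in the sense of Corollary~\ref{cor:region}, but not pointwise, because (\ref{eq:weiss}) is smaller far in the tail. For example, for $d=5$ the right side of (\ref{eq:chi}) is $(1+2n\varepsilon^2)e^{-2n\varepsilon^2}$, which improves (\ref{eq:weiss}) exactly when $2n\varepsilon^2<29$.

\begin{remark}
The condition on $p$ in (\ref{eq:disc}) holds automatically for the bootstrap, where $p$ is the empirical distribution of a sample of size $n$. So (\ref{eq:chi}) applies to the resampling of any data set with $d\ge2$ distinct values.
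\end{remark}

\section{Continuous case}\label{sec:cont}

Now let the $p_i$ be arbitrary positive probabilities, and keep the notation $T=n\Delta$. Put $m_i=\lceil np_i\rceil$ and $r=\sum m_i-n$, so that $0\le r\le d-1$.

\begin{theorem}\label{th:cont}
For all integers $k\ge1$ and $\ell\ge r$,
$$\Pb\Big(\Delta>\frac{k+\ell}n\Big)\le\frac1\theta\,Q_{d-1}\Big(\frac{4k^2}{n+r}\Big),\qquad\theta:=\max\Big\{\frac12,\ 1-\frac{r^{\ell+1}}{(\ell+1)!}\Big\}.$$
\end{theorem}
\textit{Proof:}
By Theorem~\ref{th:chi} we may assume that $r\ge1$. Let $R$ be binomial with parameters $n+r$ and $r/(n+r)$, independent of the observations. Form a new sample from $X_1,\ldots,X_{n+r-R}$ and $R$ further independent draws with probabilities $(m_i-np_i)/r$. Its counts $N_i'$ are multinomial with $n+r$ trials and probabilities $m_i/(n+r)$. So Theorem~\ref{th:chi} applies to $T'=\sum(N_i'-m_i)_+$. Moreover,
$$T\le\sum_i(N_i-N_i')_++T'+\sum_i(m_i-np_i)\le(R-r)_++T'+r.$$
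Thus $T\le T'+\ell$ when $R\le\ell$. Since $T$ and $R$ are independent,
$$\Pb(T>k+\ell)\,\Pb(R\le\ell)\le\Pb(T'>k)\le Q_{d-1}\Big(\frac{4k^2}{n+r}\Big).$$
Finally, $\Pb(R>\ell)\le\Pb(R>r)\le\frac12$ by (\ref{eq:zs}), and also $\Pb(R>\ell)\le\E\binom R{\ell+1}\le r^{\ell+1}/(\ell+1)!$.
$\blacksquare$

\begin{remark}
A bound with unit coefficient needs a shift of order $d$ here. Take $p$ uniform and $n=\lfloor d/2\rfloor$. At least $d-n$ outcomes are not observed, so $T\ge\lfloor d^2/4\rfloor/d$ with probability one. In particular, for $d\ge5$ and $\varepsilon=1/n$, bound (\ref{eq:chi}) is false without the condition on $p$.
\end{remark}

\section{Concluding remarks}

In the discrete case, Corollaries~\ref{cor:beta} and~\ref{cor:four} give the exact limits of the bound in \cite{Nik}. Its exponential coefficient can be raised to $\beta^*(\varepsilon)$ and no further, and it extends to three outcomes but not to four. For every $d$, Corollary~\ref{cor:region} describes all the chi-square tails which can take its place.

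Two questions remain. We do not know whether $4n\varepsilon^2$ in (\ref{eq:chi}) can be replaced by $2nD(p,\varepsilon)$ for $d\ge4$; for $d=2$ this follows from (\ref{eq:zs}), and for $d=3$ it is Theorem~\ref{th:three}. We also do not know the smallest shift which permits a unit coefficient for arbitrary $p$.

\end{document}
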